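# A PHASE CRITERION FOR THE NONLINEAR PROXIMAL POINT ALGORITHM, WITH A CONVERSE FOR CLASSES OF MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear proximal point algorithm (NPA) seeks a root of a monotone map $T$ by solving $S(z^k-z^{k+1})\in cTz^{k+1}$, where $S$ is a second monotone map with $S(0)=0$. Here $c>0$ is constant. Two phases $\alpha(F),\beta(F)\in[0,\pi/2]$ are attached to each continuous monotone map $F$ on a real Hilbert space, by means of fractional derivatives of closed curves. They vanish exactly on gradients, and they equal the sector angle when $F$ is linear.

Let $S=\nabla\phi+S_0$ with $\phi$ uniformly convex of power type, let $T=\partial f+T_0$ have a root, and let $\alpha(S_0)+\beta(T_0)\le\pi/2$. Then the residuals tend to zero if $\beta(T_0)<\pi/2$, and the iterates converge strongly if $f$ is strongly convex.

The criterion is exact for classes of maps. Consider two families of Lipschitz monotone maps, in all finite dimensions, which contain the Lipschitz convex gradients and are closed under positive combinations and affine substitutions. The NPA converges for all pairs drawn from them, after arbitrary positive multiples of the identity are added, iff the phases of the families add up to at most $\pi/2$. Otherwise some pair has a periodic orbit. As an application, the NPA can cycle when $S$ and $T$ are strongly monotone, Lipschitz, and cyclically monotone of any prescribed finite orders.

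**Key words.** monotone maps, proximal algorithms, global convergence, phase, fractional derivatives, cyclic monotonicity

**Classifications.** AMS (MOS) 26, 47, 49, 90, 93.

## 1. Introduction.

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For a maximal monotone map $T$ on $H$, write $\bar Z=T^{-1}(0)$. The Proximal Point Algorithm (Rockafellar 1976) solves $z^k-z^{k+1}\in cTz^{k+1}$ at each step. Luque (1986) applied a second monotone map $S$ to the left side and obtained the NPA,

$$S(z^k-z^{k+1})\in cTz^{k+1}. \tag{1.1}$$

He asked which maps $S$ preserve global convergence. Three kinds of argument are known.

(a) The distance to each root decreases if $Sx$ is a positive multiple of $x$ (Luque 1986, prop 2.9). It also decreases if

$$\theta_S+\theta_T\le\pi/2 \tag{1.2}$$

(ibid., example after prop 2.9). Here $\cos\theta_F$ is the modulus of strong monotonicity divided by the Lipschitz constant, computed for $F$ or for $F^{-1}$, whichever gives more. Luque showed with plane rotations that the NPA can diverge when (1.2) fails.

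(b) If $T=\partial f$, then $f(z^k)$ decreases, whatever the monotone map $S$ with $S(0)=0$.

(c) If $S=\nabla\phi$, then $\phi^*(S(z^k-z^{k+1}))$ decreases, whatever the monotone map $T$. This dual descent underlies the convergence theory of Laude and Patrinos (2023).

The assumption that one of the two maps is a gradient is also the basis of the classical theory of the evolution equation behind (1.1) (Colli and Visintin 1990).

For rotations, (b) and (c) are the two ends of the range (1.2). In general they are not contained in it, because a badly conditioned gradient has $\theta_F$ close to $\pi/2$. One would like an angle that vanishes on every gradient and for which (1.2) remains sufficient.

The obvious candidate is the order of cyclic monotonicity, since a rotation is $n$-cyclically monotone iff its angle is at most $\pi/n$ (Asplund 1970). We shall see that it fails. The right quantities are read from the signs of

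$$\oint (Fz,D^\rho z)\,dt$$

along closed curves $z$, where $D^\rho$ is a derivative of fractional order. Orders below one give a phase $\alpha$, used for $S$. Orders above one give a phase $\beta$, used for $T$.

Several ingredients come from earlier work. The discrete inequalities of section 3 are multipliers in the sense of Zames and Falb (1968) and Willems and Brockett (1968). For gradient maps and for algorithms see Safonov and Kulkarni (2000) and Lessard, Recht and Packard (2016). Sign properties of fractional derivatives under convex functions are familiar from Córdoba and Córdoba (2003). Kharitenko and Scherer (2024) showed that multipliers are necessary, when the dimension is unrestricted, for a linear system in feedback with one gradient nonlinearity. Our separation argument follows that idea. Cycles are symmetrized as in Goujaud, Taylor and Dieuleveut (2023). A different nonlinear phase, based on the Hilbert transform, was introduced by Chen et al. (2020).

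In (1.1) both maps are nonlinear and neither need be a gradient. The new point is that all the multipliers available for such a pair reduce to one family with a single real parameter.

Section 2 defines the phases and estimates them. They never exceed Luque's angle, and they do not increase when a convex gradient is added.

Section 3 shows that the fractional inequalities are equivalent to inequalities for sequences.

Section 4 treats the exact and approximate NPA in Hilbert space, with constant $c$ and a uniformly convex part in $S$. Under $\alpha+\beta\le\pi/2$, the residuals vanish if $\beta<\pi/2$, and the iterates converge if $T$ has a strongly convex part (theorem 4.1).

Section 5 proves that $\alpha+\beta\le\pi/2$ is necessary and sufficient for convergence over two classes of maps (theorem 5.2). This converse concerns classes. It does not say that each individual pair with a larger phase sum diverges.

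Section 6 applies the converse to cyclically monotone maps.

## 2. The phases of a monotone map.

In sections 2 and 3, $F:H\to H$ is continuous and monotone.

A *loop* is a $C^\infty$ periodic map $z:\mathbb R\to H$, and $\oint$ denotes integration over a period. For $0\le\rho\le2$, the operator $D^\rho$ annihilates constants and multiplies $e^{i\omega t}$, $\omega\ne0$, by the principal value of $(-i\omega)^\rho$. Put

$$J_\rho(F,z)=\oint(Fz,D^\rho z)\,dt,\qquad R(h)=\oint\big(Fz(t),\,z(t)-z(t+h)\big)\,dt .$$

The number $J_\rho$ is continuous in $\rho$. The function $R$ is smooth and periodic, with mean $J_0$, and

$$R(0)=0,\qquad R'(0)=J_1,\qquad R''(0)=-J_2 .$$

For $0<\gamma<1$, evaluation on exponentials gives Marchaud's formulas

$$\int_0^\infty\frac{R(h)}{h^{1+\gamma}}\,dh=|\Gamma(-\gamma)|\,J_\gamma,\qquad 
\int_0^\infty\frac{R(h)-hR'(0)}{h^{2+\gamma}}\,dh=-\Gamma(-1-\gamma)\,J_{1+\gamma}, \tag{2.1}$$

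where $\Gamma(-1-\gamma)>0$.

**Definition 2.1.** For $\gamma\in[0,1]$ consider the conditions

$(S_\gamma)$  $J_\gamma(F,z)\ge0$ for every loop $z$,

$(T_\gamma)$  $J_{1+\gamma}(F,z)\le0$ for every loop $z$.

The *phases* of $F$ are

$$\alpha(F)=\tfrac\pi2\big(1-\max\{\gamma:(S_\gamma)\text{ holds}\}\big),\qquad \beta(F)=\tfrac\pi2\min\{\gamma:(T_\gamma)\text{ holds}\}.$$

The phases of a family of maps are given by the same formulas, with the condition required of all its members.

Monotonicity gives $R(h)+R(-h)\ge0$, so $(S_0)$ and $(T_1)$ always hold. The extrema are attained by continuity in $\rho$.

**Proposition 2.2.**

(1) The gradient of a convex $C^1$ function satisfies all the conditions $(S_\gamma)$ and $(T_\gamma)$. If $\alpha(F)=0$ or $\beta(F)=0$, then $F$ is such a gradient.

(2) Each condition is preserved by positive linear combinations, and by the substitution $F\mapsto A^*F(A\,\cdot+a)$ with $A$ bounded and linear.

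*Proof.* Write $\Delta_f(y,x)=f(y)-f(x)-(\nabla f(x),y-x)$. For $F=\nabla f$ one has $R'(0)=0$ and

$$R(h)=\oint\Delta_f(z(t+h),z(t))\,dt\ge0,$$

and (2.1) applies. Reversal of time changes the sign of $J_1$. Hence $(S_1)$ and $(T_0)$ each say that all circulations of $F$ vanish. Then $F$ has a potential, which is convex by monotonicity.

Part (2) follows from linearity in $F$ and from $J_\rho(A^*F(A\,\cdot+a),z)=J_\rho(F,Az+a)$. QED

In particular the phases are unchanged by an invertible linear change of coordinates.

**Proposition 2.3.**

(1) If $F$ is linear, then $\alpha(F)=\beta(F)$ is the least $\theta$ such that the numerical range of the complexification of $F$ lies in $|\arg w|\le\theta$.

(2) Both phases are at most Luque's angle $\theta_F$.

(3) Let $F=\nabla f+B$, with $f$ convex and $C^1$, and suppose that for all $x,y,u$

$$|(Bx-By,\,y-u)|\le\varepsilon\,[\Delta_f(y,x)+\Delta_f(u,y)]. \tag{2.2}$$

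Let $0<\gamma<1$. Then $(S_\gamma)$ holds if $\varepsilon\le1-2^{\gamma-1}$, and $(T_\gamma)$ holds if $\varepsilon\le2^\gamma-1$.

*Proof.* Take loops of period $2\pi$, with Fourier coefficients $\hat z_n$.

(1) One has $J_\rho=4\pi\sum_{n\ge1}n^\rho\operatorname{Re}\big(e^{i\pi\rho/2}\langle F\hat z_n,\hat z_n\rangle\big)$. The numerical range lies in the right half-plane and is symmetric about the real axis. The assertion follows.

(2) By continuity in $\rho$, it suffices to treat any $\theta$ with $\theta_F<\theta<\pi/2$. Let $\mu,L$ be the two moduli that define $\theta_F$. Put $\lambda=\mu/L^2$ if they are those of $F$, and $\lambda=\mu$ if they are those of $F^{-1}$. Expanding the square shows in both cases that $G=\lambda F-I$ has Lipschitz constant at most $\sin\theta$.

Let $\rho=1\mp2\theta/\pi$ and $\|u\|_\rho^2=2\pi\sum|n|^\rho|\hat u_n|^2$. This is a constant multiple of

$$\int_0^\infty\oint|u(t+h)-u(t)|^2\,dt\;h^{-1-\rho}\,dh,$$

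so $\|Gz\|_\rho\le\sin\theta\,\|z\|_\rho$. Parseval's identity gives $\pm J_\rho(I,z)=\sin\theta\,\|z\|_\rho^2$ and $|J_\rho(G,z)|\le\|Gz\|_\rho\|z\|_\rho$. Hence $\pm J_\rho(F,z)\ge0$.

(3) Let $R_f,R_B$ be the functions $R$ of $\nabla f$ and $B$. Then

$$R_B(2h)-2R_B(h)=\oint\big(Bz(t)-Bz(t+h),\,z(t+h)-z(t+2h)\big)\,dt,$$

which has modulus at most $2\varepsilon R_f(h)$. Integrate against $h^{-1-\rho}$, with $\rho=\gamma$ or $1+\gamma$. Linear terms cancel on the left. So the integrals (2.1) for $B$ and $\nabla f$ satisfy $|2^\rho-2|\,|I_B|\le2\varepsilon I_f$. Under the stated bounds on $\varepsilon$, this gives $I_f+I_B\ge0$. QED

*Remark.* Let $\|\cdot\|$ be any equivalent norm on $H$. Condition (2.2) holds if $\Delta_f(y,x)\ge\frac12\|y-x\|^2$ and $B$ is $\varepsilon$-Lipschitz from that norm to its dual.

## 3. Multipliers.

A *weight* is a nonincreasing sequence $p_1,p_2,\dots\ge0$ with sum $1$. Put $p'_h=p_h-p_{h+1}$, so that $\sum hp'_h=1$. For a bounded sequence $x=(x_k)_{k\in\mathbb Z}$ in $H$ let

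$$(Mx)_k=x_k-\sum_{h\ge1}p_hx_{k+h},\qquad(\delta x)_k=x_{k-1}-x_k .$$

Call $x$ *terminating* if it is constant near $-\infty$ and constant near $+\infty$. For periodic or terminating $x$ put

$$r(h)=\sum_k(Fx_k,\,x_k-x_{k+h}).$$

The sum runs over a period in the first case and over $\mathbb Z$ in the second. Summation by parts gives

$$\sum_{h\ge1}p_hr(h)=\sum_k(Fx_k,(Mx)_k), \tag{3.1}$$

$$r(-1)+\sum_{h\ge1}p'_hr(h)=-\sum_k(Fx_k,(M\delta x)_k). \tag{3.2}$$

Identity (3.1) is used only for periodic or finitely supported $x$.

**Definition 3.1.** The weight $p$ is a *multiplier of the first kind* for $F$ if (3.1) is nonnegative for all periodic $x$. It is *of the second kind* if (3.2) is nonnegative for all periodic $x$.

The purpose of the definition is the following. Along an orbit $z$ of the NPA, (3.1) for $S$ and $\delta z$ is the negative of (3.2) for $cT$ and $z$. Thus one weight must serve both maps. The next lemma provides it.

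**Lemma 3.2.** Let $0<\gamma<1$ and $\kappa(\zeta)=\sum_{h\ge0}((h+1)^\gamma-h^\gamma)\zeta^h$. There are weights $p^\gamma$ and $a$ such that

$$\kappa^{-1}=1-\sum p^\gamma_h\zeta^h,\qquad \kappa^{-1/\gamma}=1-\sum a_h\zeta^h .$$

Moreover $h^{1+\gamma}p_h^\gamma$ lies between two positive constants.

*Proof.* With $b=\gamma/\Gamma(1-\gamma)$ one has

$$u^\gamma=b\int_0^\infty(1-e^{-uy})\,y^{-1-\gamma}\,dy\qquad(u\ge0). \tag{3.3}$$

Therefore

$$\kappa(\zeta)=b\int_0^\infty\frac{1-e^{-y}}{1-\zeta e^{-y}}\,y^{-1-\gamma}\,dy .$$

So $\kappa$ is holomorphic off $[1,\infty)$ and positive on $(-\infty,1)$, and $0<\arg\kappa<\pi$ in the upper half-plane. We claim that $\arg\kappa\le\pi\gamma$ there.

Let $g(x)=(e^x-1)^{-1}-x^{-1}$. This function is holomorphic for $|\operatorname{Im}x|<2\pi$ and bounded on smaller strips. It increases strictly on $\mathbb R$, since $g'(x)=x^{-2}-(2\sinh(x/2))^{-2}$. Hence

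$$G(x)=b\int_0^\infty[g(x+y)-g(x)]\,y^{-1-\gamma}\,dy$$

is holomorphic in the strip and positive on $\mathbb R$.

For $x>0$, insert (3.3) in $\sum_{h\ge1} h^\gamma e^{-hx}$ and in $\int_0^\infty u^\gamma e^{-ux}du$, and subtract. The result is

$$\kappa(e^{-x})=(e^x-1)\sum_{h\ge1}h^\gamma e^{-hx}=(e^x-1)\big[\Gamma(1+\gamma)x^{-1-\gamma}-G(x)\big]. \tag{3.4}$$

Continue the two outer members into $-\pi<\operatorname{Im}x<0$, and let $x\to-\lambda<0$. The boundary value of $\kappa$ at $e^\lambda$ from above is

$$(1-e^{-\lambda})\big[\Gamma(1+\gamma)\lambda^{-1-\gamma}e^{i\pi\gamma}+G(-\lambda)\big],$$

whose argument is less than $\pi\gamma$. The claim follows from the maximum principle for the bounded harmonic function $\arg\kappa$. The two exceptional boundary points $1$ and $\infty$ do not affect that principle.

Thus $-\kappa^{-1}$ and $-\kappa^{-1/\gamma}$ have nonnegative imaginary part in the upper half-plane, and they are real and holomorphic along $(-\infty,1)$. By Nevanlinna's representation (Donoghue 1974, ch II), each has the form

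$$A+B\zeta+\int_{[1,\infty)}\Big(\frac1{y-\zeta}-\frac y{1+y^2}\Big)dm(y),\qquad B\ge0,\ m\ge0 .$$

Their Taylor coefficients of orders $h\ge1$ are therefore nonnegative and nonincreasing. They sum to $1$, because $\kappa(0)=1$ and $\kappa(1-)=\infty$.

Finally let $\sigma_n=\sum_{h>n}p_h^\gamma$. By (3.4), $\sum\sigma_n\zeta^n\sim(1-\zeta)^{\gamma-1}/\Gamma(1+\gamma)$ as $\zeta\uparrow1$. The Tauberian theorem for monotone sequences (Feller 1971, XIII.5, th 5) gives $\sigma_n\sim Cn^{-\gamma}$ with $C>0$. The last assertion follows from $np^\gamma_{2n}\le\sigma_n-\sigma_{2n}\le np^\gamma_n$. QED

Put also $p^1=(1,0,0,\dots)$.

**Proposition 3.3.** Let $0<\gamma\le1$.

(1) If $F$ satisfies $(S_\gamma)$, then $p^\gamma$ is of the first kind for $F$.

(2) If $F$ satisfies $(T_\gamma)$, then $p^\gamma$ is of the second kind for $F$.

*Proof.* For $\gamma=1$, (1) is the cyclic monotonicity of convex gradients and (2) is monotonicity. Let $\gamma<1$.

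(1) The inequality $\int_0^\infty R(h)h^{-1-\gamma}dh\ge0$ extends to periodic step functions by mollification, because $|R(h)|\le C\min\{h,1\}$ uniformly in the mollification.

Let $x$ have period $N$. Let $X(t)$ be the compound Poisson process with rate $1$ and jump distribution $a$, so that

$$E\,\zeta^{X(h)}=\exp\big(-h\,\kappa(\zeta)^{-1/\gamma}\big).$$

For $k=1,\dots,N$ take the step function of period $\tau$ that equals $x_{k+X(t)}$ on $[0,\tau)$. The sum of the corresponding functions $R(h)$ is

$$\int_0^{(\tau-h)_+}r\big(X(t+h)-X(t)\big)\,dt+O(\min\{h,\tau\}).$$

Integrate against $h^{-1-\gamma}$, take expectations, divide by $\tau$, and let $\tau\to\infty$. The error contributes $O(\tau^{-\gamma})$, and $E|r(X(h))|\le C\min\{h,1\}$. Hence

$$\int_0^\infty E\,r(X(h))\,h^{-1-\gamma}\,dh\ge0 .$$

By (3.3), $b\int_0^\infty(1-E\zeta^{X(h)})h^{-1-\gamma}dh=1/\kappa(\zeta)$. Comparison of coefficients gives

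$$b\int_0^\infty\Pr(X(h)=j)\,h^{-1-\gamma}\,dh=p_j^\gamma\qquad(j\ge1).$$

So $\sum p_j^\gamma r(j)\ge0$.

(2) Let $x$ be periodic and $y=M\delta x$. We construct a continuous periodic curve $Z$ with $Z(k)=x_k$, such that the distribution $D^{1+\gamma}Z$ consists of the masses $\Gamma(1+\gamma)y_k$ at the integers $k$.

By linearity it suffices to treat constants, which are trivial, and $x_k=\zeta^k$ with $\zeta=e^{i\omega}\ne1$ a root of unity. In that case $y_k=\zeta^k(1-\zeta)/(\zeta\kappa(\zeta))$. Put

$$Z(t)=\frac{1-\zeta}{\zeta\kappa(\zeta)}\,\Gamma(1+\gamma)\sum_{j\in\mathbb Z}\big(-i(\omega+2\pi j)\big)^{-1-\gamma}e^{i(\omega+2\pi j)t}.$$

The series converges absolutely and has the required fractional derivative. Poisson summation for $t_+^\gamma e^{-ut}$ gives

$$\sum_{h\ge1}h^\gamma e^{-hu}=\Gamma(1+\gamma)\sum_{j\in\mathbb Z}(u+2\pi ij)^{-1-\gamma}\qquad(\operatorname{Re}u>0).$$

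Let $u\to-i\omega$ and use the first equality in (3.4). This yields $Z(k)=\zeta^k$.

Now apply $(T_\gamma)$ to mollifications of $Z$. They converge uniformly to $Z$, so in the limit $\sum_k(Fx_k,y_k)\le0$. QED

Conversely, an arbitrary multiplier implies a fractional inequality, of an order determined by its tail.

**Proposition 3.4.** Let $p$ be a weight, and let $\gamma=\sup\{\eta\in[0,1]:\sum p_hh^\eta<\infty\}$.

(1) If $p$ is of the first kind for $F$, then $(S_\eta)$ holds for all $\eta\le\gamma$.

(2) If $p$ is of the second kind for $F$, then $(T_\gamma)$ holds.

*Proof.* Let $z$ be a loop, and let $u>0$ be a rational multiple of its period. Apply the hypothesis to $x_k=z(t+ku)$ and integrate in $t$. In the two cases this gives

$$\sum p_hR(hu)\ge0,\qquad\text{respectively}\qquad R(-u)+\sum p'_hR(hu)\ge0. \tag{3.5}$$

By continuity these hold for all $u>0$.

(1) For $0<\eta<\gamma$, integrate against $u^{-1-\eta}$. Everything converges absolutely, and

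$$\Big(\sum p_hh^\eta\Big)\int_0^\infty R(u)u^{-1-\eta}du\ge0 .$$

The case $\eta=0$ always holds, and $\eta=\gamma>0$ follows by continuity.

(2) We may assume $\gamma<1$. Put $Q(u)=R(u)-uR'(0)$, so that $|Q(u)|\le C\min\{|u|,u^2\}$. Since $\sum hp_h'=1$,

$$Q(-u)+\sum p'_hQ(hu)\ge0 . \tag{3.6}$$

Suppose that $J_{1+\gamma}(F,z)>0$. Take $\gamma_2\in(\gamma,1)$. Take $\gamma_1\in(0,\gamma)$ if $\gamma>0$, and $\gamma_1=0$ if $\gamma=0$. With $Q^\pm$ the positive and negative parts of $Q$, set

$$I^+=\int_0^\infty\frac{Q^+(y)}{y^2}\max_i y^{-\gamma_i}\,dy,\qquad I^-=\int_0^\infty\frac{Q^-(y)}{y^2}\min_i y^{-\gamma_i}\,dy .$$

If the $\gamma_i$ are close enough to $\gamma$, then $I^+<I^-<\infty$. For $\gamma>0$ this follows from (2.1) and dominated convergence. For $\gamma=0$ we have $R'(0)>0$, so $Q^+$ is bounded and $Q^-(y)\sim yR'(0)$ at infinity. Then $I^+$ stays bounded and $I^-\to\infty$ as $\gamma_2\to0$.

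Let $\psi(\lambda)=\min\{\lambda^{\gamma_1},\lambda^{\gamma_2}\}$. The ratio $\psi(\lambda/y)/\psi(\lambda)$ lies between $y^{-\gamma_1}$ and $y^{-\gamma_2}$. Multiply (3.6) by $u^{-2}\psi(\epsilon/u)$, integrate, and substitute $y=hu$ in the term of index $h$. The positive parts are summable, because $\sum p_h'h^{1+\gamma_1}<\infty$. We obtain

$$(I^--I^+)\sum_h hp'_h\,\psi(\epsilon h)\le\int_0^\infty|Q(-u)|\,u^{-2}\psi(\epsilon/u)\,du\le C\epsilon^{\gamma_2}.$$

Thus $\sum_{h\le1/\epsilon}p_h'h^{1+\gamma_2}$ is bounded as $\epsilon\to0$. Summation by parts gives $\sum p_hh^{\gamma_2}<\infty$, against the definition of $\gamma$. QED

**Corollary 3.5.** $(S_\gamma)$ implies $(S_\eta)$ for $\eta\le\gamma$.

*Proof.* Combine propositions 3.3(1) and 3.4(1) with the last assertion of lemma 3.2. QED

Orbits are not periodic, so we need one more extension.

**Lemma 3.6.** If $p$ is of the first kind for $F$, then (3.1) is nonnegative for finitely supported $x$. If $p$ is of the second kind, then (3.2) is nonnegative for terminating $x$.

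*Proof.* Suppose first that $x$ has a single value outside a finite set. Repeat it with a long period $N$. The resulting functions $r_N$ are uniformly bounded, and $r_N(h)=r(h)$ for fixed $h$ and large $N$. Both inequalities pass to the limit.

Now let $x$ equal $x_-$ near $-\infty$, and let $x_k=x_+$ for $k\ge K$. Modify $x$ so that after $K$ it returns to $x_-$ in $L$ equal steps. This adds to $\delta x$ a sequence $e$ with

$$\sum_k|(Me)_k|\le2|x_+-x_-|\sum_h p_h\min\{h/L,1\}\to0\qquad(L\to\infty).$$

The map $F$ is bounded on the segment $[x_-,x_+]$, and $(M\delta x)_k=0$ for $k>K$. So the right side of (3.2) for the modified sequence tends to that for $x$. QED

Subgradients can be treated directly. Let $x$ be terminating with end values $x_\pm$, let $f$ be convex, and let $y_k\in\partial f(x_k)$. Then for every $h\in\mathbb Z$

$$\sum_k(y_k,x_k-x_{k+h})=h\,[f(x_-)-f(x_+)]+\sum_k\big[f(x_{k+h})-f(x_k)-(y_k,x_{k+h}-x_k)\big]. \tag{3.7}$$

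The term linear in $h$ cancels in the combination (3.2).

## 4. Global and asymptotic convergence.

We make the following assumptions.

(H1) $S=\nabla\phi+S_0$ and $S(0)=0$. Here $S_0$ is continuous and monotone on $H$, and $\phi$ is $C^1$ with $\Delta_\phi(y,x)\ge\mu|y-x|^{s+1}$ for some $\mu>0$ and $s\ge1$.

(H2) $T=\partial f+T_0$ and $\bar Z\ne\emptyset$. Here $T_0$ is continuous and monotone on $H$, $f$ is proper and closed, and $f-\frac\nu2|\cdot|^2$ is convex for some $\nu\ge0$.

The choice $\nabla\phi(x)=|x|^{s-1}x$, $S_0=0$ gives Luque's power maps with $s\ge1$.

The map $cT-S(z-\cdot)$ is maximal monotone and uniformly monotone of power type. So (1.1) has exactly one solution. The approximate NPA is operated under the residual criterion

$$d\big(S(z^{k-1}-z^k),\,cTz^k\big)\le\varepsilon_k,\qquad\sum_{k\ge1}\varepsilon_k^{(s+1)/s}<\infty . \tag{4.1}$$

**Theorem 4.1.** Assume (H1), (H2), and

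$$\alpha(S_0)+\beta(T_0)\le\pi/2 .$$

Put $\gamma=2\beta(T_0)/\pi$, and let $\{z^k\}$ satisfy (4.1) with a constant $c>0$.

(1) If $\gamma<1$, then $\sum|z^k-z^{k+1}|^{(s+1)/(1-\gamma)}<\infty$ and $d(0,Tz^k)\to0$. Every weak cluster point of $\{z^k\}$ is in $\bar Z$.

(2) If $\nu>0$, then $z^k$ converges strongly to the unique root $\bar z$.

Suppose further that the algorithm is exact and that $|Sx|\le b|x|^s$ for all $x$.

(3) Let $\gamma<1$ or $\nu>0$. Suppose that for some $a,\eta>0$ one has $d(z,\bar Z)\le a|w|^\eta$ whenever $w\in Tz$ is small enough. Then $d(z^k,\bar Z)\to0$, and eventually $d(z^{k+1},\bar Z)\le C\,d(z^k,\bar Z)^{s\eta}$.

(4) If $s=1$ and $\nu>0$, then $|z^k-\bar z|\le C\lambda^k|z^0-\bar z|$, where $C$ and $\lambda<1$ depend only on $\mu$, $b$ and $c\nu$.

*Proof.* The map $T_0$ satisfies $(T_\gamma)$, and $S_0$ satisfies $(S_\gamma)$ by corollary 3.5. Choose $w_k\in cTz^k$ within $\varepsilon_k$ of $S(z^{k-1}-z^k)$. Fix $\bar z\in\bar Z$ and $K\ge1$, and define

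$$v_k=\begin{cases}z^{k-1}-z^k,&1\le k\le K,\\0,&\text{otherwise,}\end{cases}\qquad 
x_k=\begin{cases}\bar z,&k\le0,\\ z^{\min\{k,K\}},&k\ge1.\end{cases}$$

The sequences $v$ and $\delta x$ differ only at $k=1$, where $v_1-(\delta x)_1=z^0-\bar z$.

Let first $\gamma>0$. Use the weight $p=p^\gamma$, and put

$$\mathcal E=\sum_hp_h\sum_k|v_k-v_{k+h}|^{s+1}.$$

Apply proposition 3.3 and lemma 3.6 to $S_0$, and (3.7) to $\phi$. Since $S(0)=0$,

$$\sum_{k=1}^K(Sv_k,(Mv)_k)\ge\mu\mathcal E . \tag{4.2}$$

Do the same for $T_0$ and $f$ along $x$, with the selection $0\in cT\bar z$ for $k\le0$. Since $(M\delta x)_k=0$ for $k>K$,

$$-\sum_{k=1}^K(w_k,(M\delta x)_k)\ge\frac{c\nu}2\sum_{k=1}^K|(\delta x)_k|^2 . \tag{4.3}$$

If $\gamma=0$, take $M=I$ and $\mathcal E=\sum|v_k|^{s+1}$. Then (4.2) follows from (H1). The map $T$ is now the subdifferential of a function minimized at $\bar z$, and (4.3) is the sum of its subgradient inequalities.

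In either case $(Mv)_k$ involves only the entries of index at least $k$. So for $k\ge1$ the sequences $Mv$ and $M\delta x$ differ only at $k=1$, by $z^0-\bar z$. Also $\sum|(Mv)_k|^{s+1}\le\mathcal E$, by Jensen's inequality. Add (4.2) and (4.3), and use Hölder's inequality:

$$\mu\mathcal E+\frac{c\nu}2\sum_{k=1}^K|(\delta x)_k|^2\le(w_1,z^0-\bar z)+\|\varepsilon\|_{(s+1)/s}\;\mathcal E^{1/(s+1)} . \tag{4.4}$$

Hence the left side is bounded independently of $K$.

(1) For $\gamma=0$ the summability is immediate. For $0<\gamma<1$ we use the fractional Sobolev inequality (Di Nezza, Palatucci and Valdinoci 2012, th 6.5). For compactly supported $u$ on $\mathbb R$ it reads

$$\|u\|_{L^{(s+1)/(1-\gamma)}}^{s+1}\le C\iint\frac{|u(t)-u(t')|^{s+1}}{|t-t'|^{1+\gamma}}\,dt\,dt' .$$

For $u(t)=|v_{\lfloor t\rfloor}|$ the right side is at most $C'\mathcal E$, by lemma 3.2. Letting $K\to\infty$ gives the summability. Continuity of $S$ then gives $w_k\to0$. The last statement follows from the maximal monotonicity of $T$.

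(2) By (4.4), $\sum|z^{k-1}-z^k|^2<\infty$. So $w_k\to0$, and $c\nu|z^k-\bar z|\le|w_k|$.

(3) Write $v=z^{k-1}-z^k$, and let $\bar z$ be the root nearest to $z^{k-1}$. Since $(w_k,z^k-\bar z)\ge0$,

$$\mu|v|^{s+1}\le(w_k,v)\le(w_k,z^{k-1}-\bar z)\le b|v|^s\,d(z^{k-1},\bar Z). \tag{4.5}$$

Thus $|w_k|\le b(b/\mu)^s\,d(z^{k-1},\bar Z)^s$. As $w_k\to0$, the growth condition gives both assertions.

(4) By (4.5), the right side of (4.4) is at most $(b^2/\mu)|z^0-\bar z|^2$. Also $(\delta x)_1=\bar z-z^1$ and $c\nu|z^k-\bar z|\le b|z^{k-1}-z^k|$. Therefore

$$\sum_{k\ge0}|z^k-\bar z|^2\le C_1|z^0-\bar z|^2,$$

with $C_1$ depending only on $\mu,b,c\nu$. The same holds with any $z^j$ as the starting point. So each tail of the series is at most $1-1/C_1$ times the preceding one. QED

*Example.* Let $S_0,T_0$ be linear, with sector angles adding up to at most $\pi/2$. The theorem applies to $S=\nabla\phi+S_0$ and $T=\partial f+T_0$ for all $\phi,f$ allowed by (H1), (H2). Thus Luque's threshold for rotations survives the addition of these convex terms to both maps. Their conditioning plays no role, and $f$ may contain constraints.

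*Example.* Let $S=\nabla\phi+A$ with $S(0)=0$, and let $T=\nabla f+B$. Suppose that $\phi$ and $f$ are $C^1$ and $1$-strongly convex for two equivalent norms on $H$, which need not be otherwise related. Let $A$ and $B$ have Lipschitz constants $\varepsilon_S$ and $\varepsilon_T$ from the respective norms to their duals. If

$$2\varepsilon_S+\varepsilon_T<1,$$

then the NPA converges strongly for every $c>0$. Indeed, choose $\gamma$ with $1+\varepsilon_T<2^\gamma<2-2\varepsilon_S$. Set aside small multiples of $\phi$ and $f$ for (H1) and (H2), and apply proposition 2.3(3) to what remains.

## 5. The converse.

We now show that theorem 4.1 cannot be improved by any hypotheses on the two maps separately that have the invariance properties of proposition 2.2.

**Definition 5.1.** A *class* is a family of Lipschitz monotone maps, each defined on the whole of some finite dimensional Euclidean space, such that

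(1) it contains every Lipschitz gradient of a convex function, on every such space;

(2) it is closed under positive linear combinations of maps on the same space;

(3) with $F$ it contains $A^*F(A\,\cdot+a)$, for every point $a$ of the space of $F$ and every linear map $A$ from a Euclidean space into it.

The Lipschitz monotone maps form a class. So do those that are $n$-cyclically monotone. Another class consists of the sums of a Lipschitz convex gradient and a linear map of sector angle at most $\theta$.

Given classes $\mathcal S,\mathcal T$, an *admissible pair* is

$$S=\mu I+S_0,\qquad T=\nu I+T_0,$$

where $\mu,\nu>0$, the maps $S_0\in\mathcal S$ and $T_0\in\mathcal T$ act on the same space, and $S_0(0)=0$.

**Theorem 5.2.** For two classes $\mathcal S,\mathcal T$ the following are equivalent.

(1) $\alpha(\mathcal S)+\beta(\mathcal T)\le\pi/2$.

(2) For every admissible pair, every constant $c>0$ and every $z^0$, the exact NPA converges (R-) linearly to the root of $T$.

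(3) For no admissible pair does the exact NPA with $c=1$ have a nonconstant periodic orbit.

*Proof.* Theorem 4.1(4) shows that (1) implies (2), and (2) clearly implies (3). Assume (3).

*Step 1. Two cones.* Fix $N\ge2$, and let $V$ be the space of real functions on $\mathbb Z/N\mathbb Z$ that vanish at $0$. For a class $\mathcal C$, let $K(\mathcal C)\subset V$ consist of the functions

$$r(h)=\sum_{k=1}^N(Fx_k,x_k-x_{k+h}),$$

where $F\in\mathcal C$ and $x$ has period $N$. Classes are closed under direct sums, so $K(\mathcal C)$ is a convex cone.

It contains every $r$ that is positive off $0$. To see this, let $x_k=e_k$ be the unit vectors of $\mathbb R^N$, and define $y_k$ by $(y_k,e_j)=-r(j-k)/N$. The convex function $\max_k(y_k,\cdot)$ coincides with $(y_j,\cdot)$ near $e_j$. The gradient of a fine mollification is Lipschitz and produces $r$.

*Step 2. Symmetric realizations.* Let $E\subset\mathbb R^N$ be the subspace of vectors with coordinate sum zero, and let $U$ be the cyclic shift. Put

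$$z_k=e_k-\frac1N\sum_je_j,\qquad v_k=z_{k-1}-z_k .$$

Let $(u_k)$ be either of these sequences. It spans $E$, its only linear relation is $\sum u_k=0$, and $Uu_k=u_{k+1}$.

Let $r\in K(\mathcal C)$ be produced by $F$ and $x$, and let $\bar x$ be the mean of $x$. Define linear maps $A_j$ on $E$ by $A_ju_k=x_{k+j}-\bar x$, and set

$$\tilde F=\sum_{j=1}^NA_j^*F(A_j\,\c+\,\bar x)\in\mathcal C,$$

where $A_j\c$ denotes $A_j$ applied to the argument. Then $(\tilde Fu_k,u_k-u_{k+h})=r(h)$ for all $k$ and $h$. Since $A_jU=A_{j+1}$, the map $\tilde F$ commutes with $U$. The only fixed vector of $U$ in $E$ is $0$, so $\tilde F(0)=0$.

Define $\Lambda:V\to V$ by

$$(\Lambda r)(h)=r(h-1)-r(h)-r(-1).$$

Suppose that $r\in\operatorname{int}K(\mathcal T)$ and $\Lambda r\in\operatorname{int}K(\mathcal S)$. Being interior points, they stay in their cones when the contributions of small multiples of the identity are subtracted. The construction therefore gives an admissible pair on $E$ with

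$$(Tz_k,z_k-z_{k+h})=r(h),\qquad(Sv_k,v_k-v_{k+h})=(\Lambda r)(h).$$

The first identity implies $(Tz_k,v_k-v_{k+h})=(\Lambda r)(h)$. For fixed $k$ the vectors $v_k-v_{k+h}$ span $E$. Hence $Tz_k=S(z_{k-1}-z_k)$ for all $k$, which contradicts (3).

*Step 3. Separation.* Thus $\Lambda(\operatorname{int}K(\mathcal T))$ misses the open convex cone $\operatorname{int}K(\mathcal S)$. So there is a nonzero vector $(p_1,\dots,p_{N-1})$ such that, with $p_N=0$,

$$\sum_hp_hr(h)\ge0\quad\text{on }K(\mathcal S), \tag{5.1}$$

$$-\sum_hp_h(\Lambda r)(h)=r(-1)+\sum_h(p_h-p_{h+1})\,r(h)\ge0\quad\text{on }K(\mathcal T). \tag{5.2}$$

By step 1, inequality (5.1) forces $p_h\ge0$, and we have normalized $\sum p_h=1$ in writing (5.2). Again by step 1, (5.2) forces $p_h\ge p_{h+1}$ for $h\le N-2$. Extended by zeros, this vector is a weight, which we denote by $p^{(N)}$.

*Step 4. The limit.* Let $N\to\infty$ along a subsequence of the factorials on which every $p^{(N)}_h$ converges, say to $p_h$. The limit is nonincreasing, with $\sum p_h\le1$.

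A given periodic sequence has period $N$ for all large $N$ in this subsequence. Moreover

$$\sum_{h\ge j}\big(p^{(N)}_h-p_{h+1}^{(N)}\big)=p_j^{(N)}\le1/j .$$

So (5.2) passes to the limit. That is, $r(-1)+\sum p_h'r(h)\ge0$ for all members of $\mathcal T$ and all periodic sequences.

Suppose that $\sum p_h<1$. The second inequality in (3.5) follows as before. Divide it by $u$ and let $u\to0$. This gives $(\sum p_h-1)R'(0)\ge0$ for every loop. Hence $\beta(\mathcal T)=0$, and (1) holds.

Suppose that $\sum p_h=1$. Then $p^{(N)}\to p$ in $\ell^1$, and (5.1) also passes to the limit. Thus $p$ is of the first kind for all of $\mathcal S$ and of the second kind for all of $\mathcal T$. Proposition 3.4 gives a single $\gamma$ such that $(S_\gamma)$ holds on $\mathcal S$ and $(T_\gamma)$ holds on $\mathcal T$. This is (1). QED

*Remark.* By proposition 2.2, the class generated by one Lipschitz monotone map on a Euclidean space has the same phases as that map. So whenever two such maps have $\alpha(S_0)+\beta(T_0)>\pi/2$, the NPA cycles for an admissible pair assembled from copies of $S_0$, copies of $T_0$, and convex gradients. The proof gives no bound on the dimension of that pair.

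## 6. Application to cyclically monotone maps.

A map $F$ is $n$-cyclically monotone if

$$\sum_{i=1}^n(F\xi_i,\xi_i-\xi_{i+1})\ge0\qquad\text{whenever }\xi_{n+1}=\xi_1 .$$

Let $\mathcal M_n$ be the class of Lipschitz maps with this property. These classes decrease to the gradients as $n\to\infty$. The case of rotations suggests that the NPA should converge on $\mathcal M_m\times\mathcal M_n$ when $1/m+1/n\le1/2$. In fact no finite order lowers the phase $\beta$ at all.

**Proposition 6.1.** $\beta(\mathcal M_n)=\pi/2$ for $2\le n<\infty$.

*Proof.* Let $L$ be a positive integer and $\varepsilon^2=1/(4n^3)$. Let $\Pi$ be the projection of $\mathbb R$ onto $[e^{-L},1]$. Put $u(y)=-\log\Pi y$, and let $g$ be a convex function with $g'(y)=-1/\Pi y$. On $\mathbb R^2$ define

$$F(x,y)=\big(x-2\varepsilon u(y),\ g'(y)\big).$$

This map is Lipschitz and is not a gradient. With $\chi(d)=e^d-1-d$,

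$$\Delta_g(y',y)\ge\Delta_g(\Pi y',\Pi y)=\chi\big(u(y)-u(y')\big).$$

Consider an $n$-cycle $(x_i,y_i)$. Write $u_i=u(y_i)$, $u_*=\min u_i$, and $\ell=\max u_i-u_*$. Its cyclic sum is

$$\sum_i\Big[\tfrac12(x_i-x_{i+1})^2-2\varepsilon(u_i-u_*)(x_i-x_{i+1})+\Delta_g(y_{i+1},y_i)\Big]\ge\sum_i\chi(u_i-u_{i+1})-2\varepsilon^2n\ell^2 .$$

Some difference $u_i-u_{i+1}$ is at least $\ell/n$, and it contributes at least $\ell^2/(2n^2)$. So the sum is nonnegative, and $F\in\mathcal M_n$.

Suppose that $\mathcal M_n$ satisfies $(T_\gamma)$ for some $\gamma<1$. Then $\gamma>0$, since $F$ is not a gradient. Let $p=p^\gamma$, and consider the terminating sequence

$$u_k=\min\{\max\{k,0\},L\},\qquad(x_k,y_k)=(\varepsilon u_k,\,e^{-u_k}).$$

At these points $F$ agrees with the gradient of $g(y)-x^2/2$. Apply (3.7) to each of the two terms. Up to a part linear in $h$,

$$r(h)=\sum_k\Big[\chi(u_k-u_{k+h})-\frac{\varepsilon^2}2(u_k-u_{k+h})^2\Big].$$

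Now $\chi(1)<1$, $\chi(-d)\le d$ for $d\ge0$, and $\sum_k(u_{k+h}-u_k)=hL$. For $h\le L/2$, at least $L/2$ of the differences $u_{k+h}-u_k$ equal $h$. Hence

$$r(-1)+\sum p_h'r(h)\le2L-\frac{\varepsilon^2L}4\sum_{h\le L/2}h^2p'_h .$$

By lemma 3.2, $\sum h^2p_h'=\sum(2h-1)p_h=\infty$. So the right side is negative for large $L$. This contradicts proposition 3.3(2) and lemma 3.6. QED

**Theorem 6.2.** Let $2\le n<\infty$, and let $\mathcal S$ be a class. The exact NPA with constant $c$ converges for all admissible pairs from $\mathcal S$ and $\mathcal M_n$ iff $\mathcal S$ consists of gradients.

In particular, for all finite $m,n\ge2$ there are strongly monotone Lipschitz maps $S\in\mathcal M_m$ and $T\in\mathcal M_n$ on some Euclidean space, with $S(0)=0$, for which the NPA has a nonconstant periodic orbit.

*Proof.* By theorem 5.2 and proposition 6.1, convergence holds iff $\alpha(\mathcal S)=0$. By proposition 2.2(1), this means that $\mathcal S$ consists of gradients. The class $\mathcal M_m$ does not, as the preceding proof shows. QED
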